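# Stopping a Sum of Independent Martingales Is PSPACE-Complete: Product Withdrawal and American Basket Puts

Claude

*Autonomous unpublished manuscript*

We study two stopping problems whose payoffs are linear in $n$ independent martingales, each with two possible moves per period. In the first, a company learns $n$ failure probabilities from independent beta priors and decides when to withdraw a product. In the second, an investor decides when to exercise an American put on a basket of $n$ independent assets that follow time homogeneous binomial trees. When $n$ is part of the input, the horizon is given in unary and the other data in binary, we prove that both decisions are PSPACE-complete under polynomial time Turing reductions. Moreover, every polynomial space computation appears in the optimal stopping rule of an instance of polynomial size. Thus, optimal policies have no polynomial size circuits unless PSPACE $\subseteq$ P/poly. These results concern exact or exponentially accurate solutions. They do not exclude algorithms that are polynomial in the inverse of an additive error.

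*Key words*: optimal stopping; Bayesian learning; American options; computational complexity

## 1. Introduction

Many stopping problems involve one decision and a large number of independent risks. Each risk is simple, the decision has no influence on how it evolves, and the payoff adds the risks up.

**Example 1: Product Withdrawal.** Ding et al. (2014) model a company that sells a product under warranty while learning the probabilities of several failure types. The expected repair cost is a weighted sum of independent posterior means. The authors regard the resulting dynamic program as intractable because of its dimension, and they approximate it by decomposition.

**Example 2: American Basket Put.** An investor may sell a portfolio at a fixed price on any date up to maturity. The discounted asset prices are martingales. The binomial lattice grows exponentially with the number of assets, so large instances are handled by simulation and regression.

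A large state space does not by itself make a problem hard. Discounted bandit problems have exponentially many states, yet an index policy solves them (Gittins 1979). Our examples have even more apparent structure, including monotone value functions and a single stopping boundary. One could hope that some better decomposition, or a small set of summary statistics, recovers the optimal policy.

We show that this hope fails under standard complexity assumptions. Both problems are PSPACE-complete under Turing reductions (Theorem 1), which places them with finite horizon partially observed Markov decision problems. Their optimal policies can carry out any polynomial space computation (Theorem 2). Hence, even unlimited offline work does not produce compact optimal policies unless PSPACE $\subseteq$ P/poly (Corollary 1). The instances use exponentially fine numerical data, and the results concern exact optimality.

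The difficulty is that neither model offers a place to write a circuit. The components do not interact, and each has only two or three parameters. We choose the jump sizes so that exponentially many states lie almost exactly on the stopping boundary. On these states, the optimality equation can simulate a computation (Proposition 1). The required interaction between components comes from compounding in the option model (Proposition 2) and from second order effects of learning in the warranty model (Proposition 3).

Section 2 reviews related work, and Section 3 states the results. Section 4 gives the common part of the reductions. Sections 5 and 6 treat the two models, and Section 7 concludes.

## 2. Literature Review

One related stream of work develops approximations. Hawkins (2003) and Adelman and Mersereau (2008) study relaxations of weakly coupled dynamic programs, and Ding et al. (2014) use a decomposition in this spirit. Longstaff and Schwartz (2001), Rogers (2002) and Haugh and Kogan (2004) give regression and duality methods for American options. Chen and Goldberg (2018) approximate general stopping problems with bounded payoffs in polynomial time for each fixed additive accuracy. AmaniHamedani et al. (2026) give multiplicative approximation schemes for Bayesian stopping with finitely many hidden states of the world.

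A second stream proves hardness. Papadimitriou and Tsitsiklis (1987, 1999) establish PSPACE-hardness for partially observed decision problems and restless bandits. Dyer and Stougie (2006) do so for multistage programs with decision dependent distributions. In these models, the decisions steer the system. Chalasani et al. (1999) prove #P-hardness for general path dependent options.

The closest result is that of Braverman and Pasricha (2014), who show that pricing repeatedly compounded options is PSPACE-hard. The idea of computing with nested expectations and positive parts is theirs. Their underlying security may follow a general efficiently computable process, so its dynamics can carry the computation. Our dynamics are prescribed and independent across components. We also use the midpoint recursion of Savitch (1970) and the digit encoding from reductions to subset sum (Karp 1972).

## 3. Problem Formulation

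The decision periods are $0,\ldots,\tau$, and $\mathbb E_t$ is the expectation given the state in period $t$. The horizon is encoded in unary. All other data are rational numbers encoded in binary.

### 3.1. Product Withdrawal

A company sells one unit per period at revenue $r$. The unit suffers a failure of type $i$ with an unknown probability, independently across types, and the repair costs $c_i>0$. The probabilities have independent beta priors with positive integer parameters $(M\theta_i,M(1-\theta_i))$, as they would after a test market of $M$ units.

If $N_{it}$ failures of type $i$ occur before period $t$, then the posterior mean is $\theta_{it}=(M\theta_i+N_{it})/(M+t)$. The optimal profit satisfies
$$V_t=\big[r-c^\top\theta_t+\mathbb E_tV_{t+1}\big]^+,\qquad V_{\tau+1}=0. \tag{1}$$
This is the model of Ding et al. (2014) with unit demands and a one period warranty. The problem WITHDRAWAL asks whether $V_0>0$.

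### 3.2. American Basket Put

Money grows by a factor $R>1$ per period. Each asset has a positive initial price and two fixed positive growth factors, one above $R$ and one below. As in Cox et al. (1979), their probabilities make the discounted price $X_{it}$ a martingale. Moves are independent across assets and periods.

Let $X_t=\sum_iX_{it}$, and let $K_t=KR^{-t}$ be the discounted strike. The discounted option price satisfies
$$P_t=\max\{K_t-X_t,\ \mathbb E_tP_{t+1}\},\qquad P_{\tau+1}=0. \tag{2}$$
The problem EXERCISE asks whether $P_0>K_0-X_0$.

### 3.3. Main Results

Both problems take the form
$$A_t=f_t+\mathbb E_t[A_{t+1}^+],\qquad A_\tau=f_\tau, \tag{3}$$
where $A_t$ is the *advantage* of continuing over stopping. In (1), we have $f_t=r-c^\top\theta_t$ and $V_t=A_t^+$. In (2), the martingale property gives $P_t=K_t-X_t+A_t^+$, with $f_t=K_{t+1}-K_t$ for $t<\tau$ and $f_\tau=X_\tau-K_\tau$.

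**THEOREM 1 (Completeness).** *WITHDRAWAL and EXERCISE are PSPACE-complete under polynomial time Turing reductions.*

Membership follows by evaluating (3) depth first. The depth is $\tau+1$, and all numbers can be written with polynomially many bits over a common denominator. For fixed $n$, there are polynomially many states, so the hardness is due to the dimension.

**THEOREM 2 (Universality of Optimal Policies).** *Let $\mathcal L$ be a language in PSPACE. For each problem and each $m$, there is an instance of size polynomial in $m$ with the following property. Each $x\in\{0,1\}^m$ determines, in polynomial time, an outcome of period $0$ that has positive probability. Every optimal policy continues in period $0$, and after this outcome it continues in period $1$ if and only if $x\in\mathcal L$. The move of each component in this outcome depends on at most one bit of $x$.*

**COROLLARY 1 (No Compact Optimal Policies).** *The following hold for both problems.*

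*(1) Unless PSPACE $\subseteq$ P/poly, there is no polynomial that bounds, in terms of the instance size, the size of the smallest Boolean circuit implementing an optimal policy.*

*(2) For each $m$, some instance of size polynomial in $m$ has no optimal policy of the form "continue if and only if $\sum_S\psi_{tS}>0$," where each $\psi_{tS}$ is an arbitrary function of fewer than $m$ components.*

*Proof.* Part (1) is immediate from Theorem 2. For part (2), let $\mathcal L$ be parity. Such a policy would express parity as the sign of a polynomial in $x$ of degree less than $m$. This is impossible (Minsky and Papert 1969). $\square$

Part (2) needs no complexity assumption. It covers the decomposition policy of Ding et al. (2014), which compares $r$ with a sum of break even revenues, one for each failure type. It also covers versions that solve groups of fewer than $m$ types jointly.

## 4. Computing on the Stopping Boundary

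Fix $\mathcal L\in$ PSPACE and an input length $m$. The reduction uses its oracle both to calibrate an instance and to answer the final question. We prove the following lemma in Appendix A.

**LEMMA 1 (Counting).** *Every #P function is computable in polynomial time with an oracle for either problem.*

We can therefore evaluate exponentially long sums of efficiently computable integers. In particular, we can compute exact expectations under any efficiently computable stopping rule.

### 4.1. A Layered Recursion

There are $\nu=\mathrm{poly}(m)$ and an efficiently constructible circuit $\varphi:\{0,1\}^\nu\to\{0,1\}^\nu$ with a fixed point $\mathsf{acc}$ such that $x\in\mathcal L$ if and only if $2^\nu$ applications of $\varphi$ take $x0\cdots0$ to $\mathsf{acc}$. Put $k=\nu+2$ and $\tau=k+1$.

For each *stage* $j=1,\ldots,k$, a *block* $\xi^j$ is a bit string consisting of an input $(a,c,b)$, an output $(a',c',b')$, a selector bit and auxiliary bits. Each of the six entries has $\nu$ bits. All blocks of stage 1 are *valid*. For $j\ge2$, validity requires $(a',b')=(a,c)$ if the selector is zero and $(a',b')=(c,b)$ if it is one. For $j=k$, it also requires $c'=a'$ and $b'=\varphi(a')$.

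We check these conditions by a circuit of NAND gates. A gate with inputs $\xi_1,\xi_2$ and output $\xi_3$ is expressed by $\xi_1+\xi_2+2\xi_3-\xi_4=2$, with a uniquely determined slack bit $\xi_4$. The auxiliary bits of a valid block must equal these gate values and slacks. Thus, validity is a system of equations $\sum_ga_{eg}\xi_g=b_e$ with small integer coefficients.

For $j\geq2$, let the *penalty* $\Pi_j$ be the sum of the squared residuals of these equations, plus the Hamming distance between the input of $\xi^j$ and the output of $\xi^{j-1}$. It is a quadratic polynomial with nonnegative integer values. Put $\Pi_0=\Pi_1=0$.

For $j<k$, let $F_j(\xi^j)\in\{0,1,2\}$ count how many of the two output pairs $(a',c')$ and $(c',b')$ have the property that $2^{k-1-j}$ applications of $\varphi$ take the first entry to the second. Put $F_k=2$ and
$$H_j=2F_j-3-2\Pi_j .$$
Then $H_j$ depends only on $\xi^{j-1}$ and $\xi^j$. Let $\xi(x)$ be the stage 1 block with output $(x0\cdots0,\mathsf{acc},\mathsf{acc})$ and all other bits zero.

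**LEMMA 2 (Layered Recursion).** *For $1\le j<k$, we have $\sum_{\xi^{j+1}}H_{j+1}^+=F_j(\xi^j)$, whether the sum is over all blocks or over valid blocks. Moreover, $H_1(\xi(x))$ equals $1$ if $x\in\mathcal L$ and $-1$ otherwise.*

*Proof.* The term $H_{j+1}^+$ is one if $\Pi_{j+1}=0$ and $F_{j+1}=2$, and it is zero otherwise. Fix the selector. Since $\varphi$ is deterministic, exactly one midpoint $c'$ qualifies if the selected pair is counted by $F_j$, and none qualifies otherwise. The auxiliary bits are unique, so the sum is $F_j$. Finally, $F_1(\xi(x))=1+\mathbf 1(x\in\mathcal L)$. $\square$

### 4.2. A Skeleton with Prescribed Ties

We refer to components as *types*. In each period, each type either *occurs* or does not. A *skeleton* has a *closing type* for each stage. For each bit $g$ of each block and each $v\in\{0,1\}$, it also has a set of types called the *literal* $(g,v)$.

A literal consists of its own *head* and at most two *companions*. A companion belongs to one literal, or to two literals in different stages. The two literals of a bit have equally many types. The *packet* of a block $\xi^j$ consists of closing type $j$ and the literals $(g,\xi_g)$ of its bits.

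Let $n$ be the total number of types and put $B=10n\tau$. Call a list of numbers *generic* if no nontrivial integer combination with coefficients in $[-B,B]$ vanishes. A generic list can be extended near any rational $a$. If $D$ is a common denominator of $a$ and the list, append
$$a+\frac1{(B+1)D}. \tag{4}$$
Taking $D$ large makes the perturbation as small as we wish. Polynomially many extensions require only polynomially many bits.

Take a generic list consisting of *increments* $\delta_1,\ldots,\delta_\tau$, a number $\mu_g$ for each bit, a number $\omega_e$ for each equation, and a *nominal size* $\bar c_i$ for each companion. The remaining nominal sizes are
$$\bar c_{\mathrm{head}(g,v)}=\mu_g+v\sum_ea_{eg}\omega_e-\sum_{i\text{ companion in }(g,v)}\bar c_i,$$
$$\bar c_{\mathrm{close}(j)}=\delta_j-\sum_{g\text{ in stage }j}\mu_g-\sum_{e\text{ in stage }j}b_e\omega_e .$$

We call this skeleton *strict*, and its admissible blocks are the valid ones. Omitting all terms with $\omega_e$ gives a *free* skeleton, in which every block is admissible.

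For a vector $N\in\{0,\ldots,t\}^n$ counting occurrences before period $t$, define the *height*
$$y_t(N)=\delta_1+\cdots+\delta_t-\bar c^\top N .$$
A state in period $j\le k$ is *legal* if $N$ is the sum of the packets of admissible blocks $\xi=(\xi^1,\ldots,\xi^j)$. The heads determine $\xi$, so we identify the state with $\xi$.

**LEMMA 3 (Ties).** *The height is zero exactly at the legal states.*

*Proof.* Expand $y_t(N)$ in the generic list. It is zero if and only if every coefficient vanishes. The coefficient of $\delta_j$ says that closing type $j$ has occurred $\mathbf 1(j\le t)$ times, which also forces $t\le k$. The coefficient of $\mu_g$ then says that exactly one head has occurred for each bit in stages $1,\ldots,t$, and none for later bits. The coefficients of the $\omega_e$, if present, say that the resulting blocks are valid. Finally, the count of each companion must equal the total count of the heads of its literals. $\square$

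We allow a skeleton to have additional types, called *controls*, provided that Lemma 3 remains true.

The two models use different increments. Put $Q=8^\tau B$, $q=1-1/Q$, and
$$\alpha_t=\sum_{s=0}^{\tau-t}q^s,\qquad \beta_t=-\frac1{\alpha_t}\sum_{s=0}^{\tau-t}s\,q^s .$$

**LEMMA 4 (Generic Increments).** *Each of the lists $\delta_t=1-q^{t-1}/2$ and $\delta_t=1+\beta_{t-1}-\beta_t$, for $t=1,\ldots,\tau$, is generic and lies in $[1/4,1]$.*

The proof is in Appendix B.

### 4.3. A Sufficient Condition for Hardness

We fix the skeleton first and then choose a small number $\varepsilon$. From now on, $O(\cdot)$ hides factors of size at most $2^{\mathrm{poly}(m)}$ that do not depend on $\varepsilon$ or on parameters chosen after it. For example, the number of sample paths and the reciprocal of any nonzero height are $O(1)$. We take $\varepsilon=2^{-\mathrm{poly}(m)}$, with a polynomial large enough for all the estimates below.

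In the *reference dynamics*, types occur independently in each period. Every packet type has the same probability $p\le\varepsilon$, and every control has probability $\varepsilon$. The process is also killed, with no further payoff, with a fixed probability of at most $1/Q$.

Let $h_j$ be the number of types in a packet of stage $j$. Let $p_j\ge p^{h_j}/2$ be the probability that the process survives a period and exactly the types of a given such packet occur. This probability does not depend on the block. Given a scale $\sigma_k>0$, define
$$\sigma_{j-1}=p_j\sigma_j/2,\qquad j=k,\ldots,1 .$$
In particular, $\sigma_{j-1}\le\varepsilon\sigma_j$.

Consider a recursion (3) on count vectors, possibly with killing. Starting from a legal state $\xi$ in period $j$, the *reference rule* continues once and then continues as long as the height is positive. Let $G_j(\xi)$ be the expected sum of the payoffs $f_t$ that this rule collects. We say that the recursion *realizes* $\gamma=(\gamma_0,\ldots,\gamma_k)$ if the following hold.

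- **(R1)** $A_t(N)$ has the sign of $y_t(N)$ whenever $y_t(N)\ne0$.
- **(R2)** Its one period transition laws are within $O(\varepsilon\sigma_0/\sigma_k)$ of the reference dynamics in total variation.
- **(R3)** $G_j(\xi)=\sigma_j\big(\gamma_j-2\Pi_j(\xi)+O(\varepsilon)\big)$ at every legal state.

An instance realizes $\gamma$ if its advantages, after multiplication by a positive constant, are within $\varepsilon\sigma_0$ of those of such a recursion at the corresponding states.

**PROPOSITION 1 (Realization Implies Hardness).** *Suppose that, for every rational $\gamma=O(1)$, an instance realizing $\gamma$ can be constructed in polynomial time with a #P oracle. Then Theorems 1 and 2 hold for that problem.*

*Proof.* Unroll (3) from a legal state until the height is first nonpositive. By (R1) and Lemma 3,
$$A_j(\xi)=G_j(\xi)+\sum_{l>j}\ \sum_{\zeta=(\xi^{j+1},\ldots,\xi^l)}\mathbb P(\zeta\mid\xi)\,A_l(\xi,\zeta)^+ . \tag{5}$$
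Here $\mathbb P(\zeta\mid\xi)$ is the probability that the first later state of nonpositive height is the legal state $(\xi,\zeta)$. Every later legal state extends $\xi$, because counts cannot decrease.

Under the reference dynamics, this probability is a number $\bar{\mathbb P}_j(\zeta)$ that does not depend on $\xi$. Each required occurrence can be placed in at most $\tau$ periods, so $\bar{\mathbb P}_j(\zeta)\le(\tau p)^{h_{j+1}+\cdots+h_l}$. Hence, the weights
$$W_j(\zeta)=\bar{\mathbb P}_j(\zeta)\,\sigma_l/\sigma_j$$
are $O(1)$, and they equal $2$ when $l=j+1$. By (R2), using the true probabilities changes these weights by $O(\varepsilon)$.

For $l\ge j+2$, the value $H_l(\xi,\zeta)$ depends only on $\zeta$. We can therefore define constants
$$\gamma_k^*=1,\qquad \gamma_j^*=-3-\sum_{l\ge j+2}\sum_\zeta W_j(\zeta)H_l(\zeta)^+\quad(1\le j<k),$$
all of which are $O(1)$. Divide (5) by $\sigma_j$ and use (R3) and Lemma 2. Backward induction gives, for $j\ge1$,
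$$\frac{A_j(\xi)}{\sigma_j}=H_j(\xi)+\gamma_j-\gamma_j^*+O\Big(\varepsilon+\max_{l>j}|\gamma_l-\gamma_l^*|\Big). \tag{6}$$
Each of the $k$ steps multiplies the error by at most the same factor $2^{\mathrm{poly}(m)}$, so the overall factor still has this form.

It remains to find the constants. Set $\gamma_k=1$ and proceed backward. At stage $j$, take a legal state made of valid blocks whose inputs and outputs all equal $(\mathsf{acc},\mathsf{acc},\mathsf{acc})$. There we know that $H_j=1$. The problem starting from this state is itself an instance, so the oracle tells us whether its advantage is positive.

By (6), bisection on $\gamma_j$ locates $\gamma_j^*-1$ up to the stated error. This takes polynomially many instances, each constructible by Lemma 1. After all stages, $\gamma_j=\gamma_j^*+O(\varepsilon)$ for every $j\ge1$.

Finally, set $\gamma_0=1$. Then $A_0\ge G_0=\sigma_0(1+O(\varepsilon))$, and $A_1(\xi(x))/\sigma_1=H_1(\xi(x))+O(\varepsilon)$. Lemma 2 gives Theorem 2, with the packet of $\xi(x)$ as the outcome of period 0. One more oracle call decides whether $x\in\mathcal L$, which gives Theorem 1. $\square$

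A sample path may skip a tie by postponing an occurrence, and we cannot prevent this. The constants $\gamma_j^*$ absorb all such paths, because each layer of the computation depends only on its last two blocks.

## 5. Hardness of the Basket Put

Two proportional drops in one asset cost slightly less than twice the first drop. We use this compounding effect to compare consecutive blocks.

Take a strict skeleton with $\delta_t=1-q^{t-1}/2$. For each $j\ge2$, each of the $3\nu$ input positions and each value $v$, create a companion called a *link of level $j$*. It belongs to the corresponding output literal of stage $j-1$ and input literal of stage $j$. There are no other companions and no controls. Choose the $\mu_g$ small and positive, and the $\omega_e$ and link sizes much smaller and positive, so that all nominal sizes are positive.

At a legal state in period $j\geq 2$, exactly $3\nu-\Pi_j$ links of level $j$ have occurred twice.

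**PROPOSITION 2 (Realization by a Basket Put).** *The hypothesis of Proposition 1 holds for EXERCISE with $p=\sigma_k=\varepsilon$.*

*Proof.* Each type is an asset, and an occurrence is a down move, which has probability $\varepsilon$. Its discounted price is the martingale
$$X_{it}=\frac{c_i}{z_i}\,\frac{(1-z_i)^{N_{it}}}{(1-\varepsilon z_i)^t}.$$
We set $z_i=2\sigma_j/\bar c_i$ for a link of level $j$, and $z_i=\sigma_0$ for every other type. We will choose $c_i=\bar c_i+O(\varepsilon)$ and $u_0=O(\varepsilon)$ below. For now, use the discounted strikes
$$K_t=X_0-u_0-\delta_1-\cdots-\delta_t .$$
Step 4 replaces them with a fixed strike and a fixed interest rate. Condition (R2) holds with no error.

*Step 1: Signs.* Since $z_i=O(\varepsilon)$, we have $X_t-K_t=y_t+O(\varepsilon)$. The probability of any down move is $O(\varepsilon)$. Backward induction in (3) gives $A_\tau=y_\tau+O(\varepsilon)$ and $A_t=\max\{y_t,-\delta_{t+1}\}+O(\varepsilon)$ for $t<\tau$. This proves (R1).

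*Step 2: The value of the reference rule.* Start at a legal state in period $j$. Let $\mathcal E$ be the event that the heights in periods $j+1,\ldots,\tau$ are all positive, and put $\pi_j=\mathbb P(\mathcal E)=1-O(\varepsilon)$. Split the terminal payoff as $(X_j-K_j)+(K_j-K_\tau)+(X_\tau-X_j)$. This gives
$$G_j=\pi_j(X_j-K_j)+\rho_j+\sum_i\rho_{ji}X_{ij}.$$
Here $\rho_j=O(\varepsilon)$ is $\pi_j(K_j-K_\tau)$ minus the expected sum of the increments paid, and
$$\rho_{ji}=\mathbb E\big[(X_{i\tau}/X_{ij}-1)\mathbf 1(\mathcal E)\big]=O(\varepsilon z_i).$$
The rule uses only nominal heights. Therefore, $\pi_j$, $\rho_j$ and $\rho_{ji}$ depend neither on the legal state nor on $c$ or $u_0$. They can be computed with a #P oracle.

Put $e_{ji}=(\pi_j+\rho_{ji})(1-\varepsilon z_i)^{-j}-\pi_j=O(\varepsilon z_i)$. At a legal state, $N_i\le2$, so $(1-z_i)^{N_i}=1-z_iN_i+z_i^2\binom{N_i}2$. Substituting, we obtain
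$$G_j=\pi_j(u_0+\delta_1+\cdots+\delta_j)+D_j-\sum_i(\pi_j+e_{ji})\,c_i\Big[N_i-z_i\tbinom{N_i}2\Big], \tag{7}$$
where $D_j=\rho_j+\sum_ic_ie_{ji}/z_i$. The term $D_j$ does not depend on the state, and it is affine in $c$ with coefficients $O(\varepsilon)$.

*Step 3: Calibration.* Give closing type $j$ the size $\bar c_{\mathrm{close}(j)}+u_{j-1}-u_j$, where $u_0,\ldots,u_k$ are unknowns. If an output literal of stage $j$ contains link $i$, reduce the size of its head by $e_{ji}\bar c_i/\pi_j=O(\varepsilon\sigma_{j+1})$. Leave all other sizes nominal.

Consider (7) at a legal state in period $j$.

- The nominal sizes cancel the increments, because the height is zero.
- Links of level $j+1$ have occurred at most once. Their terms $e_{ji}\bar c_iN_i$ are canceled exactly by the head adjustments of stage $j$. Links of higher level have not occurred.
- The other terms with $e_{ji}$ in the last sum, and the head adjustments of earlier stages, are $O(\varepsilon\sigma_j)$.
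- Repeated links of levels below $j$ contribute $O(\sigma_{j-1})=O(\varepsilon\sigma_j)$.
- Each repeated link of level $j$ contributes $2\sigma_j(1+O(\varepsilon))$.

It follows that
$$G_j=\pi_ju_j+D_j+\sigma_j\big(6\nu\,\mathbf 1(j\ge2)-2\Pi_j+O(\varepsilon)\big).$$
Solve the linear equations $\pi_ju_j+D_j=\sigma_j(\gamma_j-6\nu\,\mathbf 1(j\ge2))$ for $j=0,\ldots,k$. Their matrix is the identity plus $O(\varepsilon)$, and their constant terms are $O(\varepsilon)$. The solution is therefore $u=O(\varepsilon)$, and it gives (R3).

*Step 4: A standard contract.* Add two independent binomial assets. The first has initial price $Q/2$. Its discounted price is multiplied by $q$ with probability $1-\eta$, and otherwise by the factor that makes it a martingale. The second has initial price $L$ and discounted factors $1\pm\eta$. Set the strike to $\hat K=K_0+Q/2+L$, and define the interest factor by $R^{-1}=1-1/\hat K$.

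The discounted strike is within $\tau^2/L$ of $\hat K-t$. As long as the first asset has not moved up, its discounted price is $Q/2-\sum_{s=1}^tq^{s-1}/2$. On this event, the discounted exercise payoff is $K_t-X_t+O(1/L+\eta L)$. The complementary event has probability at most $\tau\eta$, and the positive part of the payoff never exceeds $\hat K$.

Choose $L$ large and then $\eta$ small, both with polynomially many bits. At all states in which the first added asset has not moved up, the advantages then change by at most $\varepsilon\sigma_0$. $\square$

## 6. Hardness of Product Withdrawal

Repair costs do not compound, so the interaction must now come from learning. A failure slightly raises the estimated probability of its own type. We add control types whose costs determine how much these small changes matter.

### 6.1. Literals and Controls

Take a free skeleton with $\delta_t=1+\beta_{t-1}-\beta_t$. Number all bits $g=1,\ldots,\bar g$. Let $D$ be a common denominator of the increments, and put $\kappa=100^{-\bar g-1}/(n\tau D)$.

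Each literal has two companions of its own. Using (4), choose $\mu_g$ within $\kappa/1000$ of $3\cdot100^g\kappa$. With the same tolerance, choose companion sizes $(100^g+1)\kappa$ and $(100^g+2)\kappa$ for $(g,1)$, and $(100^g-1)\kappa$ and $(100^g-2)\kappa$ for $(g,0)$. In units of $\kappa$, the sizes in the two literals differ from $100^g$ by approximately
$$\{-3,1,2\}\qquad\text{and}\qquad\{3,-1,-2\}.$$

Let $d_g$ be the vector that is $1$ on literal $(g,1)$, $-1$ on literal $(g,0)$ and zero elsewhere. Both literals have three types and total size $\mu_g$, so
$$\sum_id_g(i)=0,\qquad \sum_id_g(i)\,\bar c_i=0. \tag{8}$$

For a set $I$ of one or two bits, define
$$\Psi_I(w)=\sum_{(i_g)_{g\in I}}\ \prod_{g\in I}d_g(i_g)\Big(w-\sum_{g\in I}\bar c_{i_g}\Big)^+ .$$
Write $w=(\sum_{g\in I}100^g+s)\kappa$. For the unperturbed sizes, direct summation gives $\Psi_I=-s\kappa$ on $-1<s<1$ if $|I|=1$, and $\Psi_I=(3s+4)\kappa$ on $-2<s<-1$ if $|I|=2$.

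The perturbation moves each breakpoint by at most $0.006\kappa$ and each function value by at most $0.22\kappa$. Thus, $\Psi_I$ has a rational zero $w_I$ in this interval, and it is affine within $\kappa/5$ of $w_I$, with slope $\Psi_I'\in\{-1,3\}$.

For each $j=1,\ldots,k$ and each set $I$ of one or two bits from stages $1,\ldots,j$, add two controls with nominal sizes
$$\delta_{j+1}-w_I\pm\lambda_{jI}.$$
The numbers $\lambda_{jI}\in(0,\kappa/1000)$ are generated successively by (4) with $a=0$, using denominators that are also multiples of those of all the $w_I$.

Every height is an integer combination of the increments, which we call its *main part*, plus a remainder smaller than $4n\tau100^{\bar g}\kappa<1/D$ in absolute value. A nonzero main part therefore determines the sign of the height.

Lemma 3 remains true. At zero height, the construction of the $\lambda_{jI}$ forces the two controls of each pair to have equal counts. If this common count were positive, then the coefficient of $\delta_{j+1}$ would be negative, and the main part would be nonzero. Hence, no control has occurred.

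### 6.2. Calibration of the Repair Costs

**PROPOSITION 3 (Realization by Learning).** *The hypothesis of Proposition 1 holds for WITHDRAWAL with $p=\varepsilon^2$.*

*Proof.* Each type is a failure type. Packet types have prior mean $\varepsilon^2$, and controls have prior mean $\varepsilon$. Add a type $0$ with prior mean $1/Q$, and set $r=1$. Vectors below are indexed by the skeleton types only.

The ratio $\sigma_0/\sigma_k$ is determined by the reference dynamics, in which we take the killing probability to be $1/Q$. Choose a multiple $M$ of $Q/\varepsilon^2$ such that $z=1/M\le\varepsilon^3\sigma_0/\sigma_k$, and put $\sigma_k=\varepsilon^2z^2$. All beta parameters are then positive integers.

Let $S_t$ be $M+t$ times the expected profit per unit in period $t$. After we multiply all payoffs by $M$, the payoff in (3) is $f_t=S_t/(1+zt)$. In each period, $S_t$ increases by one and decreases by the realized repair cost.

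Introduce an unknown $u_{jI}$ for each $j=0,\ldots,k$ and each set $I$ of at most two bits from stages $1,\ldots,j$. These unknowns will be $O(\varepsilon)$. Literal types have their nominal costs. Add $u_{j-1,\emptyset}-u_{j\emptyset}$ to the nominal cost of closing type $j$, and add $u_{j\emptyset}-u_{jI}$ to those of the two controls $(j,I)$. Finally, put
$$S_0=\beta_0+u_{0\emptyset},\qquad c_0=Q\,(1-c^\top\theta-zS_0).$$
This value of $c_0$ makes $S_0$ agree with its definition.

We have $c_0\ge Q/2>2\tau$. After a failure of type 0, all later payoffs are negative, so such a failure acts as killing. Before it occurs, $S_t=\beta_t+y_t+O(\varepsilon)$, and $S_j=\beta_j+u_{j\emptyset}$ at legal states. Posterior means stay within $O(z)$ of the prior means, which proves (R2).

*Step 1: Signs.* Suppose first that $z=0$ and that only type 0 can occur. The definitions of $\alpha_t$ and $\beta_t$ give
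$$S+q\alpha_{t+1}(S+1-\beta_{t+1})=\alpha_t(S-\beta_t).$$
Since $\delta_{t+1}>0$, backward induction shows that the advantage equals $\alpha_t(S-\beta_t)$ for $S\ge\beta_t$. It is at most $S-\beta_t$ otherwise, because its slope in $S$ is at least one. The true advantage differs from this one by $O(\varepsilon)$, which proves (R1).

*Step 2: Expansion in the bits.* Start from a legal state with counts $N$ in period $j$, and put $v=\theta+zN$. In a later period $t$, type $i$ has probability $(v_i+zN'_i)/(1+zt)$, where $N_i'$ counts its occurrences since period $j$.

The reference rule depends only on nominal heights. Summing over sample paths therefore gives $G_j=\Gamma_j(v,z)$, where $\Gamma_j$ is affine in $u$ and has derivatives $O(1)$ in $(v,z)$ up to order three. Until we solve for $u$, all error bounds apply to the coefficients of affine functions of $u$.

At legal states, $N(\xi)=N(0)+\sum_g\xi_gd_g$. Let $\hat G_j(I)$ be the coefficient of $\prod_{g\in I}\xi_g$ in the multilinear expansion of $G_j(\xi)$. It is an iterated difference of $\Gamma_j$ with steps $zd_g$. Write $\partial_I=\prod_{g\in I}(d_g^\top\nabla_v)$. For $|I|\le2$, Taylor's theorem gives
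$$z^{-|I|}\hat G_j(I)=\partial_I\Gamma_j(0,0)+\varepsilon\sum_{i\text{ control}}\partial_i\partial_I\Gamma_j(0,0)+O(\varepsilon^2). \tag{9}$$
Here we use $z\le\varepsilon^2$ and the fact that packet types have prior mean $\varepsilon^2$. The terms of $G_j$ with $|I|\ge3$ sum to $O(z^3)$.

*Step 3: The derivatives.* Clearly, $\Gamma_j(0,0)=\alpha_ju_{j\emptyset}$. For $I\ne\emptyset$, we claim that
$$\partial_I\Gamma_j(0,0)=0,\qquad \sum_{i\text{ control}}\partial_i\partial_I\Gamma_j(0,0)=2q\alpha_{j+1}\Psi_I'\,u_{jI}. \tag{10}$$

At $z=0$, the value is multilinear in the probabilities of the individual pairs of a type and a period. A mixed derivative at $v=0$ in distinct types is therefore obtained as follows. Assign a period to each differentiated type. For each subset of these failures, take the expected payoff when exactly that subset occurs, averaging over type 0. Form the alternating sum over subsets, and add over assignments.

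Fix an assignment and a subset, and sum over the types $i_g$, $g\in I$, with weights $\prod_gd_g(i_g)$. The payoff is affine in the costs as long as the first period of nonpositive height is unchanged. By (8), the sum is zero if that period does not depend on $i_g$ for some $g\in I$.

If no control occurs, all heights after period $j$ are positive. This proves the first identity in (10) and removes all such subsets from the second.

Suppose now that a control of the pair $(j',I')$ has occurred before period $t$. The main part of the height is then $\delta_{j+1}+\cdots+\delta_t-\delta_{j'+1}$. It is nonzero unless $j'=j$ and $t=j+1$. In that remaining case, let $J\subseteq I$ be the bits whose failures occur in period $j$. The height is
$$y_{j+1}=w_{I'}\mp\lambda_{jI'}-\sum_{g\in J}\bar c_{i_g}.$$
If $J\ne I'$, its sign is fixed by the powers $100^g$. If $J=I'\ne I$, it does not depend on $i_g$ for $g\in I\setminus J$. In both cases, the sum vanishes.

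Only the case $J=I'=I$ remains, in which all the failures occur in period $j$. The payoff is then
$$S_j+q\,\alpha_{j+1}\,\mathbf 1(y_{j+1}>0)\,(y_{j+1}+u_{jI}).$$
Its weighted sum is $q\alpha_{j+1}\big[\Psi_I(w_I\mp\lambda_{jI})+\Psi_I'u_{jI}\big]$. The two values of $\Psi_I$ cancel when we add the two controls, which proves (10).

*Step 4: The linear system.* By (9) and (10),
$$\hat G_j(\emptyset)=\alpha_ju_{j\emptyset}+O(\varepsilon),\qquad \frac{\hat G_j(I)}{\varepsilon z^{|I|}}=2q\alpha_{j+1}\Psi_I'\,u_{jI}+O(\varepsilon)\quad(|I|=1,2).$$
Require each $\hat G_j(I)$ with $|I|\le2$ to equal the corresponding coefficient of the quadratic polynomial $\sigma_j(\gamma_j-2\Pi_j)$.

In the displayed normalization, this is a square linear system. Its matrix is within $O(\varepsilon)$ of a diagonal matrix whose diagonal entries have absolute value at least one. Its constant terms are $O(\varepsilon)$, because $\sigma_j\le\varepsilon^2z^2$. Hence, it has a unique solution, and this solution is $O(\varepsilon)$.

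Each $\hat G_j(I)$ is an alternating sum of at most four values of the reference rule, so a #P oracle provides the system exactly. The neglected terms are $O(z^3)=O(\varepsilon\sigma_0)$, which proves (R3). $\square$

Propositions 1, 2 and 3 prove Theorems 1 and 2.

## 7. Conclusions and Extensions

Independence, linear payoffs and a single irreversible decision do not make optimal stopping tractable. In both models, the exact decision is PSPACE-complete under Turing reductions, and the optimal stopping rule can encode any polynomial space computation. The warranty result holds with unit demands and a one period warranty, so the hardness extends to the full model of Ding et al. (2014).

Our instances use very small probabilities and finely tuned sizes, and the advantage at the decisive states is exponentially small. The results therefore say nothing against decomposition or regression at moderate accuracy. We do not know whether the hardness persists with polynomially bounded data, with uniform priors or with lognormal asset prices. We also do not know whether the Turing reductions can be replaced by many-one reductions.

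## Appendix A: Proof of Lemma 1

Counting the perfect matchings of a bipartite graph is #P-complete (Valiant 1979). Writing the vertex constraints as digits reduces this problem to counting the solutions $Y\in\{0,1\}^n$ of $a^\top Y=U$, for positive integers $a_i$ and $U$.

For uniform $Y$, let $\Phi(U)=\mathbb E(U-a^\top Y)^+$, which is a multiple of $2^{-n}$. The number of solutions is
$$2^n\big[\Phi(U+1)-2\Phi(U)+\Phi(U-1)\big].$$
It therefore suffices to compute $\Phi$. Write $\bar a=\sum_ia_i$.

For EXERCISE, take $\tau=1$ and strike $R(U+\bar a)$. Asset $i$ has initial price $3a_i/2$ and growth factors $2R/3$ and $4R/3$. Holding the option is worth $\Phi(U)$, whereas exercising pays $R(U+\bar a)-3\bar a/2$. The latter is at most $\Phi(U)$ at $R=1$ and exceeds it at $R=2$. Bisection on $R$ determines $\Phi(U)$.

For WITHDRAWAL, we may assume $3U\ge2\bar a$ for all three targets. Indeed, adding one large item and increasing the target by its weight preserves the number of solutions.

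Take $\tau=1$ and $M=4$. Type $i$ has cost $a_i$ and prior mean $1/2$. For a parameter $s\in[-U,0]$, set $r=U-4s$, and add a type with prior mean $1/4$ and cost $4(r-s)-2\bar a\ge U$. The expected profit in period 0 is $s$. In period 1, it is one fifth of the difference between $U$ and the repair cost realized in period 0. Hence, $A_0=s+\tfrac3{20}\Phi(U)$, and bisection on $s$ determines $\Phi(U)$. $\square$

## Appendix B: Proof of Lemma 4

The first list lies in $[1/2,1]$. For the second, $-\beta_t$ is the mean of $\{0,\ldots,\tau-t\}$ under weights in $[1-\tau/Q,1]$. It is thus within $\tau^2/Q$ of $(\tau-t)/2$, so each $\delta_t$ is within $1/4$ of $1/2$.

Consider a nontrivial integer combination of either list with coefficients in $[-B,B]$, and regard it as a function of $q$. For the first list, twice the combination is a nonzero integer polynomial with coefficients smaller than $Q$ in absolute value.

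For the second list, put $\ell=\tau-t+1$ and $\chi_\ell=\ell q^\ell/(1-q^\ell)$. Then $\beta_t=\chi_\ell-q/(1-q)$, so
$$\delta_t=1+\chi_{\ell+1}-\chi_\ell .$$
If $\ell$ is the smallest index with a nonzero coefficient, then $q^\ell$ has a nonzero coefficient in the power series of the combination. Multiplying by $\prod_{\ell=1}^{\tau+1}(1-q^\ell)$ gives a nonzero integer polynomial. Its coefficients are at most $B\tau(2\tau+3)2^\tau<Q$ in absolute value.

In both cases, the rational root theorem shows that $q=(Q-1)/Q$ is not a root, since $Q$ would have to divide the leading coefficient. $\square$
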